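# How small can the propagation share of a price panel be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The propagation share of Kloster and Benth is the predictable fraction of the day-to-day variation in a panel of electricity prices. They estimate it at about 40% in three different markets. We ask how small it can be. If the changes between consecutive hourly prices are weakly stationary, and non-positively correlated at lags beyond ten hours, then the share is at least $p_{24}\approx0.394$. Both the constant and the ten hours are sharp, and we identify all cases of equality. As the delivery periods shrink, the sharp constant tends to $p_\infty\approx0.411$. For panels with time-of-day effects, the same bounds hold under the same sign condition after averaging over the position of the day boundary. The proof rests on an exact identity between the error of an explicit forecast and the variogram at a random lag. For the one-lag plug-in version of the share, with the sign condition imposed from lag two, we locate the best hourly constant between $0.381$ and $0.394$.

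## 1 Introduction

Mean-reversion is among the best documented features of electricity spot prices, and its estimated speed varies with the hour of delivery (Huisman et al., 2007). Kloster and Benth (2026a), henceforth KB, measure its importance for the whole daily panel. They model the $d$ prices of a day as local averages of the solution to a stochastic partial differential equation (SPDE) on the circle, and split each daily price change into propagation and innovation. The fraction of the variation due to propagation is the *propagation share*. It is close to $0.4$ in Germany, Norway and Spain, although these markets differ greatly in how they generate power. KB attribute this fraction to mean-reversion, and it motivates the adjusted realized covariation that is forecast in Kloster and Benth (2026b).

In this work we ask what the number should be compared with: *how small can the propagation share of a mean-reverting price be?* The natural guess is zero, since a daily autoregression with coefficient $\rho$ has share $(1-\rho)/2$. A panel behaves differently. Suppose that the hourly prices, read in order of delivery, form a random walk. The daily change in hour $h$ is a sum of $d$ steps, of which $d-h$ were observed on the previous day. Hour $h$ therefore has share $1-h/d$, and for $d=24$ the total is $23/48\approx0.479$, with no mean-reversion at all.

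We show that mean-reversion in delivery time can lower this value, but only down to an explicit floor. Suppose that the hourly changes are weakly stationary and non-positively correlated at lags beyond ten hours. Then the share is at least $p_{24}\approx0.394$, whatever happens at shorter lags. For $d$ delivery periods there is a sharp floor $p_d$, valid under the sign condition at lags beyond $\lfloor dp_d\rfloor+1$. As $d\to\infty$,
$$
p_d\to p_\infty=1-r_\infty\approx0.411,\qquad\text{where}\quad \frac{r_\infty}{2}+r_\infty\log\frac{r_\infty}{2r_\infty-1}=1. \tag{1}
$$
If the covariances depend on the time of day, these bounds hold for the share averaged over the $d$ possible day boundaries. Under corresponding sign conditions, we also find the sharp floor for each hour, and the sharp floor at the midnight boundary when the time of day affects only the variance of the shocks. Within these classes, 40% is about the smallest total share that is possible without time-of-day effects. We do not test whether market data satisfy the sign condition.

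To our knowledge, no positive lower bound on the propagation share was previously known. The closest result is due to Hájek (1958) and goes in the opposite direction. For a stationary process with convex correlation function, no linear forecast has less than half the mean squared error of the forecast based on the last observation. That limits predictability from above, one horizon at a time. We need a limit from below for all horizons jointly, and combining the sharp single-horizon floors gives only $1-\log2\approx0.307$ in place of (1).

Pairing a forecast with a least favourable process is the standard scheme of minimax-robust prediction (Hosoya, 1978; Franke, 1985). Our contribution is the explicit pair and the identity in Proposition 3.1. For a single horizon the forecast reduces to exponential smoothing, whose optimality and error were studied by Muth (1960) and Cox (1961). The predictive value of the previous day's last hour is well known empirically (Ziel, 2016).

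Section 2 defines the shares, and Section 3 gives the identity and the floor. Section 4 treats individual hours and diurnal volatility, Section 5 treats the plug-in share, and Section 6 concludes. Proofs are in Appendix A.

## 2 Model formulation

Fix $d\ge2$. For de-meaned prices, the model of KB is
$$
dX_t=\mathcal AX_t\,dt+\sigma_t\,dW_t,\qquad \widetilde X_n=AX_{t_n}\in\mathbb R^d. \tag{2}
$$
Here $\mathcal A$ generates a $C_0$-semigroup $\mathcal S$ on $L^2(\mathbb S^1)$, the operator $A$ averages over the delivery periods, and $\delta=t_n-t_{n-1}$ is one day. The propagation part of $\Delta_n\widetilde X=\widetilde X_n-\widetilde X_{n-1}$ is
$$
AB_n=A(\mathcal S(\delta)-I)X_{t_{n-1}}=\mathbb E[\Delta_n\widetilde X\mid\mathcal F_{t_{n-1}}].
$$
In a stationary model the propagation share is $PS_{\mathcal F}=\mathbb E\|AB_n\|^2/\mathbb E\|\Delta_n\widetilde X\|^2$.

Our bounds use only second moments of the panel $(\widetilde X_n)_{n\in\mathbb Z}$, so they do not depend on the choice of semigroup. Arrange the prices in order of delivery by setting
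$$
Y_{nd+h}=\widetilde X_n^{(h)}\quad(1\le h\le d),\qquad \eta_t=Y_t-Y_{t-1}.
$$
Define the autocovariance of the changes and the variogram, both averaged over the day:
$$
\gamma(\ell)=\frac1d\sum_{c=0}^{d-1}\mathbb E[\eta_c\eta_{c+\ell}],\qquad v(\ell)=\frac1d\sum_{c=0}^{d-1}\mathbb E[(Y_{c+\ell}-Y_c)^2].
$$
The following is assumed throughout.

**Assumption 2.1.** The changes have mean zero and finite variance, $\mathbb E[\eta_{s+d}\eta_{t+d}]=\mathbb E[\eta_s\eta_t]$ for all $s,t$, and $v(d)>0$.

This covers every centred, weakly stationary panel with non-zero daily changes. We call the panel *homogeneous* if $\eta$ itself is weakly stationary. Since $v(\ell)=\sum_{|j|<\ell}(\ell-|j|)\gamma(j)$, we have
$$
v(\ell+1)-2v(\ell)+v(\ell-1)=2\gamma(\ell),\qquad \ell\ge1. \tag{3}
$$
We say that the panel is *mean-reverting beyond lag $q$* if $\gamma(\ell)\le0$ for all $\ell>q$. By (3), this says that $v$ is concave on $\{q,q+1,\dots\}$. The random walk is included as a boundary case.

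**Remark 2.1.** Let $Y_t=\int_{t-1}^tZ_u\,du$, where $Z$ is mean-square continuous with centred stationary increments and a concave variogram. Examples are sums of independent stationary Ornstein–Uhlenbeck processes and fractional Brownian motion with Hurst index at most $1/2$. Non-overlapping increments of $Z$ are non-positively correlated, so the panel is homogeneous and mean-reverting beyond lag 1. Averaging may make $\gamma(1)$ positive (Working, 1960), which the condition allows.

### 2.1 The share and the day boundary

Let $\mathcal H_c$ be the closed linear span of $\{\eta_s:s\le c\}$ in $L^2(\mathbb P)$, with orthogonal projection $\Pi_c$. Put
$$
e_h^{(c)}=\mathbb E\big[((I-\Pi_c)(Y_{c+h}-Y_c))^2\big].
$$
If the day ends after period $c$, the linear propagation share is
$$
PS^{(c)}=\frac{\sum_{h=1}^d\mathbb E[(\Pi_c(Y_{c+h}-Y_{c+h-d}))^2]}{\sum_{h=1}^d\mathbb E[(Y_{c+h}-Y_{c+h-d})^2]}=1-\frac{\sum_{h=1}^de_h^{(c)}}{d\,v(d)}. \tag{4}
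$$
The second equality holds because $Y_c-Y_{c+h-d}\in\mathcal H_c$. Midnight corresponds to $c=0$. Elements of $\mathcal H_{nd}$ are $\mathcal F_{t_{n-1}}$-measurable, so
$$
PS_{\mathcal F}\ge PS^{(0)}. \tag{5}
$$
Lower bounds on $PS^{(0)}$ therefore apply to the share in the model (2). Averaging over the boundary, we write
$$
e_h=\frac1d\sum_{c=0}^{d-1}e_h^{(c)},\qquad \overline{PS}_h=1-\frac{e_h}{v(d)},\qquad \overline{PS}=\frac1d\sum_{h=1}^d\overline{PS}_h=\frac1d\sum_{c=0}^{d-1}PS^{(c)}.
$$
For a homogeneous panel the averaging has no effect: $\overline{PS}=PS^{(0)}$, and $\overline{PS}_h$ is the linear share of hour $h$.

## 3 A sharp floor for the propagation share

We treat all weighted shares at once. Let $\omega=(\omega_1,\dots,\omega_d)$ be a probability vector, let $\Omega_j=\sum_{h>j}\omega_h$ for $j\ge0$, and let $r\in(\frac12,1]$. Define
$$
k_j=\frac{r}{2r-\max\{\Omega_j,r\}},\qquad q=\min\{j:\Omega_j<r\}. \tag{6}
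$$
Then $1\le q\le d$, the sequence $(k_j)$ is non-increasing, and $k_j=1$ for $j\ge q$. Introduce the polynomials
$$
K_h(z)=\sum_{j=0}^{h-1}k_jz^j,\qquad \kappa(z)=(1-z)\sum_{j\ge0}k_jz^j=k_0-\sum_{j=1}^q(k_{j-1}-k_j)z^j.
$$
The differences $k_{j-1}-k_j$ are non-negative and sum to $k_0-1$. Hence $\kappa(1)=1$, and $\kappa$ has no zeros in the closed unit disc. Expanding in a geometric series shows that $U=1/\kappa$ is the generating function of a non-negative integer random variable $G$ with exponential tails. Let $V\in\{1,\dots,d\}$ be independent of $G$, with
$$
\mathbb P(V>j)=\min\{\Omega_j/r,1\},
$$
and define the random lag $L=V+G$. Note that $L\ge V\ge q$.

For a power series $a(z)=\sum_ja_jz^j$, write $(a*\eta)_t=\sum_ja_j\eta_{t-j}$. Finally, let
$$
f(x)=x\quad(0\le x\le1),\qquad f(x)=\frac1{2-x}\quad(1\le x<2).
$$

**Proposition 3.1.** *Let $\xi_{c,h}=((K_hU)*\eta)_{c+h}$. Then $Y_{c+h}-Y_c-\xi_{c,h}\in\mathcal H_c$, so $\xi_{c,h}$ is the error of a linear forecast made at time $c$. For every panel satisfying Assumption 2.1,*
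$$
\sum_{h=1}^d\omega_h\,\frac1d\sum_{c=0}^{d-1}\mathbb E[\xi_{c,h}^2]=r\,\mathbb E[v(L)]. \tag{7}
$$
*Moreover, $\mathbb E[L]=\sum_{j=0}^{d-1}f(\Omega_j/r)$.*

Forecast errors of this kind are generally signed combinations of variogram values. In (7), the weights at lags below $q$ cancel exactly, and the remaining weights are non-negative. We now choose $r$ so that $L$ has a mean of one day:
$$
\sum_{j=0}^{d-1}f(\Omega_j/r)=d. \tag{8}
$$
The left side is continuous and strictly decreasing in $r$. It diverges as $r\downarrow\frac12$ and is at most $d$ at $r=1$. Thus (8) has a unique solution $r(\omega)$, and we write $q(\omega)$ for the corresponding $q$.

**Theorem 3.1.** *Let $r=r(\omega)$. Every panel satisfying Assumption 2.1 obeys*
$$
\sum_{h=1}^d\omega_h\overline{PS}_h\ \ge\ 1-r(\omega)\,\frac{\mathbb E[v(L)]}{v(d)}. \tag{9}
$$
*If the panel is also mean-reverting beyond lag $q(\omega)$, then*
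$$
\sum_{h=1}^d\omega_h\overline{PS}_h\ \ge\ 1-r(\omega). \tag{10}
$$
*If $\eta=\kappa*\varepsilon$ for a centred, uncorrelated sequence $\varepsilon$ with $d$-periodic variances, then this condition holds and (10) is an equality. When $\omega_1>0$, no other panel satisfying the condition gives equality.*

The total share corresponds to equal weights.

**Corollary 3.1.** *Let $r_d\in(\frac12,1]$ solve $\sum_{i=1}^df(i/(dr_d))=d$. Set $p_d=1-r_d$ and $q_d=\lfloor dp_d\rfloor+1$. If the panel is mean-reverting beyond lag $q_d$, then*
$$
\overline{PS}\ge p_d .
$$
*If it is also homogeneous and generated by a stationary model (2), then $PS_{\mathcal F}\ge p_d$. As $d\to\infty$, $p_d$ converges to the constant in (1).*

Numerical values, rounded to three decimals, are as follows.

| Delivery periods | Floor $p_d$ | Unrestricted lags | Random walk |
|---|---|---|---|
| $d=24$ | 0.394 | up to 10 hours | 0.479 |
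| $d=96$ | 0.407 | up to 40 quarter-hours | 0.495 |
| $d\to\infty$ | 0.411 | up to 0.411 days | 0.500 |

The floor cannot be raised by requiring stationary price levels, mean-reversion at all lags, or the dynamics (2). Nor can the range of unrestricted lags be extended.

**Proposition 3.2.**

*(i) There are stationary Gaussian models (2) with constant volatility whose panels are homogeneous, satisfy $\gamma(\ell)\le0$ for all $\ell\ge1$, and have $PS_{\mathcal F}$ arbitrarily close to $p_d$.*

*(ii) There is a homogeneous panel with $\gamma(\ell)=0$ for all $\ell>q_d+1$ and $\overline{PS}<p_d$.*

**Remark 3.1.** In the extremal panel, the price response to a shock after $j$ periods is
$$
k_j=\max\Big\{1,\ \frac{r_d}{2r_d-1+j/d}\Big\}. \tag{11}
$$
For $d=24$, about 65% of each shock disappears within ten hours and the rest is permanent. This strongly reverting price has a smaller propagation share than the random walk. The share is therefore not an increasing measure of mean-reversion.

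**Remark 3.2.** A persistent daily price shape can violate the sign condition. For example, $d$ independent daily autoregressions with a common variance and coefficient $\rho\in(0,1)$ have $\gamma(d)>0$ and share $(1-\rho)/2$. Inequality (9) remains valid in such cases. With equal weights, it shows that $\overline{PS}<p_d$ is possible only if the variogram dips at one day, in the sense that $v(d)<\mathbb E[v(L)]$.

## 4 Decomposing the propagation share

### 4.1 Individual hours

KB find that the share declines over the day. Since $\mathcal H_{c-1}\subset\mathcal H_c$, we have $e_h^{(c)}\le e_{h+1}^{(c-1)}$, so $\overline{PS}_h$ is non-increasing in $h$ for every panel. A declining profile thus needs no difference in dynamics between early and late hours. Taking $\omega$ to be a point mass shows how far the profile can fall.

**Corollary 4.1.** *Let $1\le h\le d$. If the panel is mean-reverting beyond lag $h$, then*
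$$
\overline{PS}_h\ge\frac{d-h}{2d-h}.
$$
*Equality holds for $\eta_t=\varepsilon_t-(1-h/d)\varepsilon_{t-h}$, with $\varepsilon$ white noise.*

The average of these floors tends to $\int_0^1\frac{1-x}{2-x}\,dx=1-\log2$. This is smaller than $p_\infty$ because the extremal panel changes with $h$.

### 4.2 Diurnal volatility and the midnight boundary

Without homogeneity there is no positive floor at a fixed boundary. A random walk that moves only at midnight has $PS^{(0)}=0$. We can, however, determine the floor for each diurnal pattern of shock variances.

**Proposition 4.1.** *Suppose that $\eta=b*\varepsilon$ with $\sum_jb_j^2<\infty$, where the shocks $\varepsilon_t\in\mathcal H_t$ are uncorrelated and $\mathbb E[\varepsilon_{nd+i}^2]=s_i^2$ for $1\le i\le d$. Put*
$$
\omega_h=\frac{s_{d+1-h}^2}{\sum_is_i^2},\qquad \tau=\frac1d\sum_{h=1}^dh\,\omega_h.
$$
*If the panel is mean-reverting beyond lag $q(\omega)$, then*
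$$
PS^{(0)}\ \ge\ 1-r(\omega)\ \ge\ \frac{1-\tau}{2-\tau}.
$$
*For every non-zero profile $(s_i)$, some $b$ gives equality in the first bound.*

Here $\tau$ is the variance-weighted fraction of the day that remains when a shock arrives. If $\tau\le\frac12$, the floor is at least $\frac13$, however unevenly the variance is spread. The shocks need only be uncorrelated, so stochastic volatility and spikes of finite variance are allowed.

## 5 The plug-in share

KB estimate the share by regressing each day's prices on those of the previous day. Under the closure condition in their Corollary 2.1, this regression recovers $AB_n$, and the bounds above apply through (5). Otherwise it may discard information, so a separate bound is needed.

For a centred, weakly stationary panel, define $PS_{\rm pl}^{(c)}$ as in (4), with $\mathcal H_c$ replaced by the span of $Y_{c-d+1},\dots,Y_c$. Let $\overline{PS}_{\rm pl}$ be its average over $c$. Under the ergodicity and non-degeneracy assumptions of their Proposition 2.4, the statistic of KB converges almost surely to $PS_{\rm pl}^{(0)}$. If $Y$ itself is weakly stationary, this limit equals $\overline{PS}_{\rm pl}$.

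**Proposition 5.1.** *Let the panel be centred, weakly stationary and mean-reverting beyond lag 1. For $d\ge5$,*
$$
\overline{PS}_{\rm pl}\ge\frac{(d-1)(3d-2)}{2(2d-1)^2}.
$$
*Moreover, $\overline{PS}_{\rm pl}>0.381$ for $d=24$, and $\overline{PS}_{\rm pl}>0.392$ for $d=96$. No lower bound valid on this class exceeds $p_d$.*

For hourly averages of any centred stationary process with continuous convex covariance, the plug-in adjustment therefore removes more than 38.1% of the trace of the expected realized covariation, however slowly the process reverts. We do not determine the exact constant for the plug-in share.

## 6 Conclusion

For a homogeneous hourly panel that is mean-reverting beyond ten hours, the propagation share has a sharp floor of about 39.4%. Under the same condition, the floor applies to panels with time-of-day effects after averaging over the day boundary. A random walk gives 47.9%. A share near 40% therefore does not by itself establish mean-reversion in delivery time, although it does show that the adjustment of KB is substantial. Comparing the shares at all day boundaries with the right side of (9) would indicate how much of the observed share is forced by the variogram alone.

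## References

Cox, D. R. (1961). Prediction by exponentially weighted moving averages and related methods. *Journal of the Royal Statistical Society B*, 23, 414–422.

Franke, J. (1985). Minimax-robust prediction of discrete time series. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 68, 337–364.

Hájek, J. (1958). Predicting a stationary process when the correlation function is convex. *Czechoslovak Mathematical Journal*, 8, 150–154.

Hosoya, Y. (1978). Robust linear extrapolations of second-order stationary processes. *Annals of Probability*, 6, 574–584.

Huisman, R., Huurman, C., & Mahieu, R. (2007). Hourly electricity prices in day-ahead markets. *Energy Economics*, 29, 240–248.

Kloster, T. K., & Benth, F. E. (2026a). The fine structure of electricity price volatility. arXiv:2605.13320.

Kloster, T. K., & Benth, F. E. (2026b). Forecasting of volatility and risk premia in electricity markets. arXiv:2606.05991.

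Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association*, 55, 299–306.

Working, H. (1960). Note on the correlation of first differences of averages in a random chain. *Econometrica*, 28, 916–918.

Ziel, F. (2016). Forecasting electricity spot prices using lasso: On capturing the autoregressive intraday structure. *IEEE Transactions on Power Systems*, 31, 4977–4987.

## A Proofs

**Proof of Proposition 3.1.** As power series,
$$
K_h(z)U(z)=\frac1{1-z}-U(z)\sum_{j\ge h}k_jz^j .
$$
The first $h$ coefficients of $K_hU$ therefore equal one. Its coefficients are absolutely summable, so $\xi_{c,h}$ differs from $\eta_{c+1}+\dots+\eta_{c+h}$ by an element of $\mathcal H_c$.

Next fix $|z|=1$ and put $P_h=(1-z)K_h(z)$, with $P_0=0$. Then
$$
P_{h-1}+k_{h-1}z^{h-1}=P_h+k_{h-1}z^h\quad(h\ge1),\qquad P_h=\kappa-z^h\quad(h\ge q). \tag{12}
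$$
Define $Q_h=|P_h+k_hz^h|^2/k_h-k_h$. Expanding the square, and using the first relation in (12) for $Q_{h-1}$, gives
$$
Q_h=\frac{|P_h|^2}{k_h}+2\operatorname{Re}(\overline{P_h}z^h),\qquad Q_{h-1}=\frac{|P_h|^2}{k_{h-1}}+2\operatorname{Re}(\overline{P_h}z^h).
$$
Since $Q_0=0$ and $Q_d=|\kappa|^2-1$, telescoping yields
$$
\sum_{h=1}^d\Big(\frac1{k_h}-\frac1{k_{h-1}}\Big)|P_h|^2=|\kappa|^2-1. \tag{13}
$$
By definition, $\max\{\Omega_j,r\}=2r-r/k_j$ and $\min\{\Omega_j,r\}=r\,\mathbb P(V>j)$. These add up to $\Omega_j+r$. Taking differences in $j$, we obtain
$$
\omega_h=r\Big(\frac1{k_h}-\frac1{k_{h-1}}\Big)+r\,\mathbb P(V=h).
$$
Now use (13), the second relation in (12), and $V\ge q$:
$$
\begin{aligned}
\sum_{h=1}^d\omega_h|P_h|^2&=r(|\kappa|^2-1)+r\,\mathbb E|\kappa-z^V|^2\\
&=2r|\kappa|^2\Big(1-\operatorname{Re}\frac{\mathbb E[z^V]}{\kappa}\Big)=r|\kappa|^2\,\mathbb E|1-z^L|^2 .
\end{aligned}
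$$
The last step uses $\mathbb E[z^L]=\mathbb E[z^V]/\kappa$. For $z\ne1$, division by $|(1-z)\kappa|^2$ gives
$$
\sum_{h=1}^d\omega_h|K_hU|^2=r\,\mathbb E\,|1+z+\dots+z^{L-1}|^2. \tag{14}
$$
This extends to $z=1$ by continuity, because $\mathbb E[L^2]<\infty$.

If $C$ is uniform on $\{0,\dots,d-1\}$ and independent of $\eta$, then $(\eta_{t+C})_t$ is weakly stationary with autocovariance $\gamma$. Let $F$ be its spectral measure on the unit circle. For real, absolutely summable $a$ and any $t$,
$$
\frac1d\sum_{c=0}^{d-1}\mathbb E[(a*\eta)_{c+t}^2]=\int|a(z)|^2\,F(dz).
$$
In particular, $v(\ell)=\int|1+\dots+z^{\ell-1}|^2F(dz)$. Integrating (14) against $F$ proves (7).

Finally, $\mathbb E[G]=-\kappa'(1)=\sum_{j<d}(k_j-1)$ and $\mathbb E[V]=\sum_{j<d}\min\{\Omega_j/r,1\}$. The $j$th terms add up to $f(\Omega_j/r)$. ∎

**Proof of Theorem 3.1.** By Proposition 3.1, $e_h^{(c)}\le\mathbb E[\xi_{c,h}^2]$, with equality exactly when $\xi_{c,h}\perp\mathcal H_c$. Thus (7) gives (9).

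Under the sign condition, $v$ is concave on $\{q,q+1,\dots\}$, and this set contains $d$. Hence
$$
v(\ell)\le v(d)+(\ell-d)\big(v(d+1)-v(d)\big),\qquad \ell\ge q. \tag{15}
$$
Since $L\ge q$ and $\mathbb E[L]=d$, we get $\mathbb E[v(L)]\le v(d)$, which proves (10).

Suppose that $\eta=\kappa*\varepsilon$. The degree of $\kappa$ is at most $q$, so $\gamma(\ell)=0$ for $\ell>q$, and (15) is an equality. Also, $\xi_{c,h}=\sum_{j<h}k_j\varepsilon_{c+h-j}$ is orthogonal to $\mathcal H_c$. Hence (10) is an equality.

Conversely, equality in (10) with $\omega_1>0$ forces $\xi_{c,1}\perp\mathcal H_c$ for every $c$. Put $\varepsilon=U*\eta$. Then $\varepsilon_t\in\mathcal H_t$ and $\varepsilon_{c+1}=\xi_{c,1}/k_0\perp\mathcal H_c$. So $\varepsilon$ is uncorrelated, its variances are $d$-periodic, and $\eta=\kappa*\varepsilon$. ∎

**Proof of Corollary 3.1.** For equal weights, $\Omega_j=1-j/d$ for $j\le d$. Thus $r(\omega)=r_d$ and $q(\omega)=q_d$, and the bounds follow from (10) and (5). For each $r\in(\frac12,1]$,
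$$
\frac1d\sum_{i=1}^df\Big(\frac i{dr}\Big)\longrightarrow\int_0^1f(x/r)\,dx=\frac r2+r\log\frac r{2r-1}.
$$
The limit is continuous and decreases strictly from $\infty$ to $\frac12$. The sums also decrease in $r$, so the points where they equal one converge to $r_\infty$. ∎

**Proof of Proposition 3.2.** We use equal weights throughout.

(i) Let $\varepsilon$ be standard Gaussian white noise. For $0<\rho<1$, put $\beta_j=\rho^jk_j$ and $Y_t=\sum_{j\ge0}\beta_j\varepsilon_{t-j}$. By (11), $(k_j)$ is positive, non-increasing and convex, and hence so is $(\beta_j)$. The numbers $a_j=\beta_{j-1}-\beta_j$, $j\ge1$, are therefore non-negative and non-increasing, with sum $\beta_0$. For $\ell\ge1$,
$$
\gamma(\ell)=-\beta_0a_\ell+\sum_{j\ge1}a_ja_{j+\ell}\le a_\ell\Big(\sum_{j\ge1}a_j-\beta_0\Big)=0.
$$

To realize this panel by (2), we use the shift representation familiar from forward curve modelling. Measure time in days and write $\widetilde X_n=\sum_{m\ge0}\Psi_m\zeta_{n-m}$, where $\zeta_n=(\varepsilon_{nd+1},\dots,\varepsilon_{nd+d})^\top$. The matrices $\Psi_m$ decay geometrically. Put
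$$
g(u)=\sqrt2\sin(\pi(u-m))\Psi_m,\qquad u\in[m,m+1].
$$
The columns of $g$ belong to $H^1(\mathbb R_+;\mathbb R^d)$, on which the left shift is a $C_0$-semigroup. With a two-sided $d$-dimensional Brownian motion $W$, the process $X'_t=\int_{-\infty}^tg(t-s+\cdot)\,dW_s$ is a stationary mild solution with constant finite-rank volatility. If we take
$$
\zeta_n=\int_{n-1}^n\sqrt2\sin(\pi(n-s))\,dW_s,
$$
then the $\zeta_n$ are independent standard Gaussian vectors, and $X'_n(0)=\widetilde X_n$.

Evaluation at zero and $A$ are both bounded surjections onto $\mathbb R^d$, with separable infinite-dimensional kernels. There is thus a bounded invertible map $J:H^1(\mathbb R_+;\mathbb R^d)\to L^2(\mathbb S^1)$ with $AJx=x(0)$. The process $X=JX'$ solves an equation of the form (2) and generates the panel.

The unpredictable part of $\widetilde X_n$ is $\Psi_0\zeta_n$. Consequently,
$$
1-PS_{\mathcal F}=\frac{\sum_{j<d}\Omega_j\beta_j^2}{\sum_{j<d}\beta_j^2+\sum_{j\ge0}(\beta_j-\beta_{j+d})^2}.
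$$
The terms with $j\ge d$ in the last sum contribute $\rho^{2d}(1-\rho^d)^2/(1-\rho^2)$, which vanishes as $\rho\uparrow1$. The ratio therefore tends to $N(k)/D(k)$, where
$$
N(k)=\sum_{j<d}\Omega_jk_j^2,\qquad D(k)=\sum_{j<d}\big(k_j^2+(k_j-1)^2\big).
$$
For the panel $\eta=\kappa*\varepsilon$, these are $\frac1d\sum_he_h$ and $v(d)$. Their ratio is $r_d$ by Theorem 3.1.

(ii) Corollary 3.1 applied to the random walk gives $dp_d\le(d-1)/2$, so $q=q_d\le d-1$. Replace $k_q=1$ by $1-\theta$ for a small $\theta>0$, and call the new sequence $k'$. The polynomial $(1-z)\sum_jk'_jz^j$ has degree $q+1$, and for small $\theta$ it has no zeros in the closed unit disc. Let $\eta$ be the corresponding invertible moving average of white noise. Then $\gamma(\ell)=0$ for $\ell>q+1$, and $1-\overline{PS}=N(k')/D(k')$. Since $N(k)=r_dD(k)$ and $\Omega_q<r_d$,
$$
N(k')-r_dD(k')=2\theta(r_d-\Omega_q)+O(\theta^2)>0
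$$
for small $\theta$. ∎

**Proof of Corollary 4.1.** For the point mass at $h$, we have $q=h$, and (8) reads $hr/(2r-1)=d$. Thus $r=d/(2d-h)$ and $\kappa(z)=\frac dh\big(1-(1-h/d)z^h\big)$. Apply Theorem 3.1. ∎

**Proof of Proposition 4.1.** The space $\mathcal H_c$ is the closed span of $\{\varepsilon_t:t\le c\}$. Put $\beta_j=b_0+\dots+b_j$ and extend $(s_i)$ periodically. Then
$$
e_h^{(c)}=\sum_{j<h}\beta_j^2s_{c+h-j}^2,\qquad e_h=\Big(\frac1d\sum_{i=1}^ds_i^2\Big)\sum_{j<h}\beta_j^2 .
$$
It follows that
$$
\sum_{h=1}^de_h^{(0)}=\sum_{i=1}^ds_i^2\sum_{j\le d-i}\beta_j^2=d\sum_{h=1}^d\omega_he_h .
$$
Hence $PS^{(0)}=\sum_h\omega_h\overline{PS}_h$. Theorem 3.1 gives the first bound, with equality for $b=\kappa$.

The function $f$ is convex with $f(0)=0$, so $f(\Omega_j/r)\le\Omega_jf(1/r)$. Since $\sum_{j<d}\Omega_j=\tau d$, equation (8) gives $1\le\tau r/(2r-1)$. This is $r\le1/(2-\tau)$, which is the second bound. ∎

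**Proof of Proposition 5.1.** Given numbers $w_1,\dots,w_d$, forecast $Y_{c+h}$ by $\sum_{i=0}^{d-1}u_iY_{c-i}$, where $u_0=1-(d-1)w_h$ and $u_i=w_h$ for $i\ge1$. The weights sum to one, so the mean squared error averaged over $c$ is
$$
\sum_iu_iv(h+i)-\sum_{i<j}u_iu_jv(j-i).
$$
For $1\le\ell<d$, the pairs with $j-i=\ell$ have total weight $w_h-\ell w_h^2$. Put $m_1=\sum_hw_h$ and $m_2=\sum_hw_h^2$. Averaging the error over $h$ gives $\sum_{\ell=1}^{2d-1}\pi_\ell v(\ell)$, where
$$
d\pi_\ell=1-(d-1)w_\ell-\sum_{h\ge\ell}w_h+\ell m_2,\qquad 1\le\ell<d. \tag{16}
$$
For $\ell\ge d$ we have $\pi_\ell\ge0$ whenever all $u_i\ge0$, as holds for every choice below. Direct summation gives
$$
M_0:=\sum_\ell\pi_\ell=1-\frac{d-1}dm_1+\frac{d-1}2m_2,\qquad M_1:=\sum_\ell\ell\pi_\ell=\frac{d+1}2+\frac{(d-1)(2d-1)}6m_2.
$$

On $\{1,2,\dots\}$ the variogram is concave and non-negative, and hence non-decreasing. So (15) holds for all $\ell\ge1$, with a non-negative slope. If all $\pi_\ell\ge0$ and $M_1\le dM_0$, it follows that $\sum_\ell\pi_\ell v(\ell)\le M_0v(d)$, and therefore $\overline{PS}_{\rm pl}\ge1-M_0$.

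First take $w_h=1/(2d-1)$. Then (16) equals $(\ell-1)/(2d-1)+\ell m_2>0$, and
$$
1-M_0=\frac{(d-1)(3d-2)}{2(2d-1)^2},\qquad dM_0-M_1=\frac{(d-1)(d^2-5d+3)}{6(2d-1)^2}.
$$
The last expression is positive for $d\ge5$.

For the two numerical bounds, take $w_h=w'$ for $h\le d/6$ and $w_h=w''$ otherwise. Expression (16) increases in $\ell$ on each of these two ranges, so it suffices to check $\ell=1$ and $\ell=d/6+1$.

| | $d=24$ | $d=96$ |
|---|---|---|
| $w'$ | 0.02 | 0.0047 |
| $w''$ | 0.0235 | 0.0059 |
| $m_1$ | 0.55 | 0.5472 |
| $m_2$ | 0.012645 | 0.00313824 |
| $d\pi_1$ | 0.002645 | 0.00943824 |
| $d\pi_{d/6+1}$ | 0.052725 | 0.02085008 |
| $M_0$ | 0.61833… | 0.60756… |
| $M_1$ | 14.778… | 57.990… |
| $dM_0$ | 14.840… | 58.326… |

Both conditions hold in each column, which proves the two bounds. Finally, the panels in Proposition 3.2(i) belong to the class and satisfy $\overline{PS}_{\rm pl}=PS_{\rm pl}^{(0)}\le PS_{\mathcal F}$. No lower bound valid on the class can therefore exceed $p_d$. ∎
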